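\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\vol}{\textrm{vol}}

\title{A Short Proof that Balanced Trees Minimize\\ the Structural Entropy of Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Structural entropy was defined by Li and Pan \cite{li2016} and studied as an objective for hierarchical clustering by Pan, Zheng and Fan \cite{pan2021}, who proved that its optimal cluster trees on a clique are exactly the balanced binary trees. In this paper, we give a short and self-contained proof of their theorem. We write the logarithm as an integral of rational functions, after which a single algebraic identity determines the effect of swapping two subtrees. This removes the parity cases, the derivative and Taylor estimates, and the numerical comparison of the original proof. The same argument applies when the logarithm is replaced by $x^\theta/\theta$ with $0<|\theta|<1$.
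\end{abstract}

\section{Introduction} \label{sec:introduction}

A hierarchical clustering describes a graph by nested groups of vertices, arranged in a tree. To compare such trees one needs a cost function, and a basic test of a cost function is its behavior on a uniformly weighted clique. There the edges favor no grouping over another, so any preference comes from the cost function itself.

Dasgupta \cite{dasgupta2016} charged each edge the size of the smallest cluster containing it, and showed that all binary trees of a clique then have equal cost. The admissible functions of Cohen-Addad et al.\ \cite{cohen2019} share this property. Pan, Zheng and Fan \cite{pan2021} considered instead the structural entropy of Li and Pan \cite{li2016}, which amounts to charging each edge the logarithm of the volume of that cluster; see \cite{pan2025} for later work on this objective. They proved that on a clique it is minimized precisely by the trees that split every cluster in two as evenly as possible \cite[Theorem 2.2]{pan2021}.

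However, their proof \cite[Appendix A]{pan2021}, which is the only earlier one we know, requires a long calculation. It improves an unbalanced tree by swapping two subtrees, and verifies the improvement in three cases according to the parities of two cluster sizes. The even case uses the convexity of $x\log x/(1-x)$, and the odd case adds a correction term. In the mixed case the change in cost is divided into two parts. One is bounded by monotonicity arguments in two variables and the other by Taylor estimates, and the two bounds are compared numerically.

In this paper, we replace all of this calculation by one identity. The simplification comes from proving a more general fact: whatever the sizes of the four grandchildren of a node, a regrouping that makes the node more balanced strictly lowers the cost. The underlying inequality holds for real sizes, so rounding and parity play no role. Moreover, when its logarithms are written as integrals, it holds pointwise under the integral sign.

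The combinatorial outline is not new. The reduction to a sum over pairs and the choice of swap come from \cite{pan2021}, where the swapping technique is credited to \cite{cohen2019}. Interchanging subtrees below a deepest unbalanced node is also how Mir, Rossell\'o and Rotger \cite[Theorem 13]{mir2013} found the binary trees of minimum total cophenetic index. The integral representations of logarithms and powers are classical, and are familiar from the theory of operator monotone functions \cite[Chapter V]{bhatia1997}. Our contribution is Lemma \ref{lem:swap} and its proof through identity (\ref{eqn:identity}). We prove every step that we use.

Section \ref{sec:entropy} gives the definitions and statements, and Section \ref{sec:proof} contains the entire proof for structural entropy. Section \ref{sec:conclusions} discusses what remains open. The extension to powers is proved in Appendix \ref{sec:powers}.

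\section{Structural entropy of cliques} \label{sec:entropy}

In this section, we recall structural entropy and state the theorem of Pan, Zheng and Fan, followed by its extension.

\subsection{Notations}

Consider an undirected graph $G$ with vertex set $V$ and positive edge weights. For $S\subseteq V$, write $\vol(S)$ for the total weighted degree of the vertices in $S$, and $g_S$ for the total weight of the edges between $S$ and $V\setminus S$.

A \emph{cluster tree} of $G$ is a rooted tree whose leaves are the vertices of $G$ and whose internal nodes have at least two children each.\footnote{A node with one child only repeats a cluster and has no effect on the entropy. Such nodes are suppressed, as is implicit in the statement in \cite{pan2021}.} We identify a node $\alpha$ with the set of leaves below it, so $|\alpha|$ is the size of that set. The parent of $\alpha$ is $\alpha^-$, and the least common ancestor (LCA) of leaves $u$ and $v$ is $u\vee v$. An internal node is \emph{balanced} if it has exactly two children and their sizes differ by at most $1$. A \emph{balanced binary tree} (BBT) is a cluster tree in which every internal node is balanced.

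\subsection{Structural entropy and balanced trees}

The \emph{structural entropy of $G$ on a cluster tree $T$} \cite{li2016} is
\[
\mathcal{H}^T(G)=\sum_{\alpha}\frac{g_\alpha}{\vol(V)}\log_2\frac{\vol(\alpha^-)}{\vol(\alpha)},
\]
where $\alpha$ ranges over the non-root nodes of $T$.

\begin{theorem}[Pan, Zheng and Fan \cite{pan2021}] \label{thm:main}
Let $n\ge1$, and give all edges of the clique $K_n$ the same positive weight. A cluster tree $T$ minimizes $\mathcal{H}^T(K_n)$ among all cluster trees, binary or not, if and only if $T$ is a BBT.
\end{theorem}

As we shall see, this is a statement about the sum of $\ln|u\vee v|$ over all pairs of vertices. Concavity of the logarithm alone does not explain it: as noted in \cite{pan2021}, it fails on $K_6$ for the function $1-e^{-x}$. What our proof uses is that the increments of the logarithm are positive mixtures of those of the functions $-1/(x+t)$, $t>0$. Certain powers have the same property, which gives the following by-product.

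\begin{theorem} \label{thm:powers}
Let $f(x)=x^\theta/\theta$ with $0<|\theta|<1$. For every $n\ge 1$, a cluster tree of $K_n$ minimizes the sum of $f(|u\vee v|)$ over all edges $\{u,v\}$ if and only if it is a BBT.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}} \label{sec:proof}

For $n=1$ there is only one tree, so let $n\ge2$. The common edge weight cancels from the entropy, and we take it to be $1$. Then $\vol(\alpha)=(n-1)|\alpha|$, and $g_\alpha$ counts the ordered pairs $(u,v)$ with $u\in\alpha$ and $v\notin\alpha$. For fixed $u\neq v$, the nodes containing $u$ but not $v$ form the path from $u$ up to, but excluding, $u\vee v$. Along this path the terms $\log_2(|\alpha^-|/|\alpha|)$ telescope to $\log_2|u\vee v|$. Hence
\[
\mathcal{H}^T(K_n)=\frac{2\,\Gamma(T)}{n(n-1)\ln 2},
\qquad\text{where}\qquad
\Gamma(T)=\sum_{\{u,v\}}\ln|u\vee v|
\]
and the sum is over unordered pairs of distinct vertices. It therefore suffices to prove the next lemma.

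\begin{lemma} \label{lem:Gamma}
The cluster trees of $K_n$ that minimize $\Gamma$ are exactly the BBTs.
\end{lemma}

\begin{proof}
There are finitely many cluster trees; let $T$ be any minimizer. Then $T$ is binary. Indeed, if a node had three or more children, placing two of them under a new node would shrink the LCA of every pair between those two and leave all other LCAs unchanged.

Suppose that $T$ has an unbalanced internal node, and let $\alpha$ be a deepest one. Write its children as $P\cup Q$ and $R\cup S$, splitting an internal child into its own two children, and a leaf into itself and the empty set. Each child of $\alpha$ is balanced or a leaf, so we can name the parts so that their sizes $p,q,r,s$ satisfy $q-p\in\{0,1\}$ and $r-s\in\{0,1\}$. In particular $q,r\ge1$.

Let $T'$ be obtained by swapping the subtrees at $Q$ and $R$, and put $m=|\alpha|$. The sizes of the children of $\alpha$ change from $a=p+q$ and $b=r+s$ to $c=p+r$ and $d=q+s$, and
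\[
|c-d|=|(r-s)-(q-p)|\le 1<|a-b|.
\]
The swap can affect only the pairs whose ends lie in two different sets among $P,Q,R,S$. In $T$, each such pair costs $\ln m$, except for $pq$ pairs costing $\ln a$ and $rs$ pairs costing $\ln b$. In $T'$, the exceptions are $pr$ pairs costing $\ln c$ and $qs$ pairs costing $\ln d$. Thus
\[
\Gamma(T)-\Gamma(T')=\Big(pr\ln\frac mc+qs\ln\frac md\Big)-\Big(pq\ln\frac ma+rs\ln\frac mb\Big).
\]
This is positive by Lemma \ref{lem:swap} below, a contradiction. So every minimizer is a BBT.

Conversely, a BBT splits each cluster of size $k\ge2$ into sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. All BBTs of $K_n$ therefore agree up to relabeling and have the same cost. Since one of them is a minimizer, all of them are.
\end{proof}

\begin{lemma} \label{lem:swap}
Let $p,s\ge0$ and $q,r>0$ be real numbers with sum $m$, and put $a=p+q$, $b=r+s$, $c=p+r$, $d=q+s$. If $|c-d|<|a-b|$, then
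\[
pq\ln\frac ma+rs\ln\frac mb<pr\ln\frac mc+qs\ln\frac md.
\]
\end{lemma}

\begin{proof}
For $t>0$ we have the identity
\begin{equation} \label{eqn:identity}
\frac{pq\,b}{a+t}+\frac{rs\,a}{b+t}
=ps+qr-\frac{(ps-qr)^2+ps\,t(t+p+s)+qr\,t(t+q+r)}{t^2+mt+ab}.
\end{equation}
To check it, multiply by $(a+t)(b+t)=t^2+mt+ab$. The terms in $t^2$ cancel. The coefficient of $t$ is $ps(q+r)+qr(p+s)$ on both sides. The constant terms agree because $pb-ra=sa-qb=ps-qr$, so that
\[
(ps-qr)^2=(pb-ra)(sa-qb)=(ps+qr)ab-pq\,b^2-rs\,a^2.
\]

Now interchange $q$ and $r$. The only change on the right side of (\ref{eqn:identity}) is that $ab$ becomes $cd$. The numerator there is positive, and $4(cd-ab)=(a-b)^2-(c-d)^2>0$. So the right side strictly increases, that is,
\begin{equation} \label{eqn:pointwise}
\frac{pq\,b}{a+t}+\frac{rs\,a}{b+t}<\frac{pr\,d}{c+t}+\frac{qs\,c}{d+t}.
\end{equation}
Divide by $m+t$ and integrate over $t>0$. The lemma follows, since $a+b=c+d=m$ and, for $x>0$,
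\[
\int_0^\infty\frac{m-x}{(x+t)(m+t)}\,\mathrm{d}t
=\int_0^\infty\Big(\frac1{x+t}-\frac1{m+t}\Big)\mathrm{d}t=\ln\frac mx. \qedhere
\]
\end{proof}

With this lemma, Theorem \ref{thm:main} is proved.

\section{Conclusions and future discussions} \label{sec:conclusions}

We have derived the optimality of balanced trees for cliques from one rational identity. In that identity, the grouping of four subtrees enters only through the product of the sizes of the two groups, and this product grows as the groups become more even.

Two directions remain. The first is the question, raised in \cite{pan2021}, of characterizing the functions of $|u\vee v|$ whose optimal trees on cliques are balanced. Theorem \ref{thm:powers} supplies a family of such functions, but not a characterization. The second concerns trees of bounded height. The first step of our proof adds a node and may increase the height, so that setting calls for a different argument.

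\appendix

\section{Proof of Theorem \ref{thm:powers}} \label{sec:powers}

Since $|\theta|<1$, the constant $C=\int_0^\infty t^\theta(1+t)^{-2}\,\mathrm{d}t$ is finite and positive. For $0<x<m$, exchanging the order of integration of a positive function and rescaling $t$ gives
\[
\int_0^\infty\frac{(m-x)\,t^\theta}{(x+t)(m+t)}\,\mathrm{d}t
=\int_x^m\!\!\int_0^\infty\frac{t^\theta}{(y+t)^2}\,\mathrm{d}t\,\mathrm{d}y
=C\int_x^m y^{\theta-1}\,\mathrm{d}y,
\]
which equals $C\,(f(m)-f(x))$. Multiplying (\ref{eqn:pointwise}) by $t^\theta/(m+t)$ and integrating therefore proves Lemma \ref{lem:swap} with each $\ln(m/x)$ replaced by $f(m)-f(x)$. Apart from that lemma, the proof of Lemma \ref{lem:Gamma} uses only that the logarithm is strictly increasing. Since $f$ is strictly increasing too, that proof applies with $f$ in place of $\ln$. \qed

\end{document}
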